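# A short proof of the convergence rate of control-variates transfer learning in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhou (2026) bound the risk of a control-variates (CVS) estimator for scalar-on-function regression by $\lambda+\rho+J^{-1}\rho^{-1/4}+n^{-1}\lambda^{-1/4}J^\xi$, where $J^\xi$ measures the mismatch between source and target covariances. We give a short, self-contained proof based on one ridge inequality and the Pythagorean identity for weighted least squares. It needs only second moments and removes the factor $J^\xi$. Counterexamples show that their accompanying faster rate for the distance to an oracle estimator is false, and that two conventions used in their proof, though absent from their statement, cannot be dropped.

## 1 Introduction

Functional regression is hard when few curves are observed, and related studies can often share only summary statistics. The CVS method uses such summaries to adjust an estimator computed from the target data. Ding et al. (2024) apply it to the Cox model. Yang and Zhou (2026), henceforth YZ, adapt it to regression on noisy, discretely observed curves, building on the single-dataset theory of Li and Hsing (2007).

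The difficulty is that CVS averages residuals with matrix weights estimated from those same residuals. For scalar means, Tukey (1948) studies inexact weights, and Rubin and Weisberg (1975) study independently estimated ones. Matrix-weighted averages behave much less regularly (Chamberlain and Leamer, 1976). Wang and Lin (2026) and Jing et al. (2026) analyze related shrinkage estimators; the latter allow estimated covariances whose eigenvalues obey fixed bounds, which are unavailable here.

The main theorem of YZ is their Proposition 1. Its proof uses six lemmas, three of them imported, and a weighted law of large numbers. One of these, their Lemma 3, is incorrect: with one source, it says that the weight matrix is a contraction in every Euclidean norm, which holds only for multiples of the identity.

We make two contributions. First, we prove their convergence rate from three elementary lemmas. The key is to measure each residual in the norm given by its own precision matrix, so that the weighted average becomes an orthogonal projection. Second, we disprove the other assertion of their proposition, which concerns the oracle, and prove a corrected version.

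Sections 2 and 3 define the model and estimators, Section 4 states the results, and Section 5 discusses their limits. The main proof occupies Appendices A.1 and A.2. Appendix A.3 treats variants and counterexamples and is not needed for it.

## 2 Problem formulation

There are $K+1$ independent datasets, with $K$ fixed and $k=0$ the target. We drop the index $k$ when discussing a single dataset. Dataset $k$ consists of
$$Y_i=\langle X_i,\beta_k\rangle+\varepsilon_i,\qquad Z_{ij}=X_i(t_j)+\epsilon_{ij},\qquad t_j=\frac{j-1}{J-1},$$
for $i\le n$ and $j\le J$. The curves, regression errors and measurement errors form three independent, centered i.i.d. families. Their laws may depend on $k$, but not on $n$ or $J$. The error variances are $\sigma_k^2=\operatorname{var}\varepsilon_i\in(0,\infty)$ and $\tau_k^2=\operatorname{var}\epsilon_{ij}<\infty$. Let $\mathcal Z$ collect all the $Z_{ij}$.

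Let $\phi=(1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots)^\top$ contain the first $M=1+2\lfloor(J-1)/2\rfloor$ Fourier functions. Put $\Phi=[\phi_m(t_j)]\in\mathbb R^{J\times M}$ and $W=\operatorname{diag}(w_m)$, where $w_m=(2\pi\lfloor m/2\rfloor)^4$. The smoothed curves are
$$\widehat X_i=\phi^\top x_i,\qquad x_i=PZ_i,\qquad P=(\Phi^\top\Phi+J\rho W)^{-1}\Phi^\top .$$
Let $B$ have rows $n^{-1/2}x_i^\top$, and let $y=n^{-1/2}(Y_i)_i$ and $e=n^{-1/2}(\varepsilon_i)_i$. Define
$$\Omega=B^\top B,\quad G=\Omega+\lambda W,\quad L=G^{-1}B^\top,\quad H=G^{1/2}L,\quad \hat c=Ly,\quad r=y-B\hat c .$$
The local estimator is $\phi^\top\hat c$. The penalties $\rho,\lambda>0$ are attached to averaged squared errors. This is the scaling used in YZ's proofs; their Section 2 omits the factors $1/J$ and $1/n$.

Write $\|a\|_A^2=a^\top Aa$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. Let $c_k$ contain the first $M$ Fourier coefficients of $\beta_k$. The loss is computed on the target curves:
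$$\|f\|_{\widehat C}^2=n^{-1}\sum_i\langle\widehat X_i,f\rangle^2,\qquad\text{so that}\qquad\|\phi^\top a-\beta_0\|_{\widehat C}=\|a-c_0\|_{\Omega_0}\le\|a-c_0\|_{G_0}.$$

## 3 Methodology

### 3.1 Control-variates method

Given centers $m_k$ and covariance matrices $V_k$, the method returns the coefficient vector
$$m_0+\Big(\sum_{k=0}^KV_k^{-1}\Big)^{-1}\sum_{k=0}^KV_k^{-1}(\hat c_k-m_k).\tag{1}$$
This is a rearrangement of YZ's equations (14)–(17). The oracle $\tilde\beta=\phi^\top\tilde c$ takes $m_k=\mathrm E(\hat c_k\mid\mathcal Z)$ and $V_k=\operatorname{var}(\hat c_k\mid\mathcal Z)$. The CVS estimator $\hat\beta_C=\phi^\top\hat c_C$ takes
$$m_k=L_kB_k\hat c_k,\qquad V_k=n^{-1}s_k^2L_kL_k^\top,\qquad s_k=\|r_k\|.\tag{2}$$
These are the formulas that YZ analyze, in the proofs of their Lemma 7 and Proposition 3.

The estimator exists when every $\Omega_k$ is invertible and every $s_k>0$. Expectations below are taken over the event on which the quantities involved exist. Since the first and last rows of $\Phi$ coincide, invertibility forces $J$ to be even and $M=J-1$. Discrete orthogonality then gives $\Phi^\top\Phi=MI+\phi(0)\phi(0)^\top$ with $\|\phi(0)\|^2=M$, so
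$$\tfrac12I\preceq J^{-1}\Phi^\top\Phi\preceq2I.\tag{3}$$

### 3.2 Two variants

YZ's Appendix A.2 prints trapezoidal-rule formulas in place of (2). Let $D=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$, and let $T$ have rows $n^{-1/2}J^{-1}Z_i^\top D\Phi$. In each dataset these formulas take
$$m=LT\hat c,\qquad s^2=\|r\|^2+J^{-2}\hat\tau^2\|D\Phi\hat c\|^2,\qquad\hat\tau^2=(nJ)^{-1}\sum_i\|Z_i-\Phi x_i\|^2 .$$
We call the resulting estimator $\hat\beta_T$.

For the penalized estimator, take $V_k$ from (2), stack $\hat c_0-\hat c_k$, $k\ge1$, into $\hat\delta$, and put $\Lambda=\mathbf 1\mathbf 1^\top\otimes V_0+\operatorname{diag}(V_1,\dots,V_K)$. Let $\delta^\zeta$ minimize $\|\hat\delta-\delta\|_{\Lambda^{-1}}^2+\zeta\sum_k\|\delta_k\|$. Then $\hat\beta_{PC}$ has coefficients
$$\hat c_{PC}=\hat c_0-(\mathbf 1^\top\otimes V_0)\Lambda^{-1}(\hat\delta-\delta^\zeta).$$

## 4 Theoretical results

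Let $\mathcal W$ be the periodic Sobolev space of order two on $[0,1]$. We impose two conditions on every dataset.

- **C1.** $X_i\in\mathcal W$ almost surely, and $\mathrm E(\|X_i\|^2+\|X_i''\|^2)<\infty$.
- **C2.** $\beta_k\in\mathcal W$.

YZ do not list C2, but use it to bound the bias in their Lemma 5. Put
$$h=\rho+J^{-1}\rho^{-1/4},\qquad R=\lambda+h+n^{-1}\lambda^{-1/4}.$$

YZ assume C1, finiteness of $\sup_t\mathrm EX_i''(t)^2$, $\mathrm E\|X_i''\|^4$ and $\mathrm E\epsilon_{ij}^4$, and $\lambda,h\to0$. They also assume that, for some $\xi\ge0$, the largest eigenvalue of $\Omega_k^{-1}\Omega_0$ is $O_p(J^\xi)$ and $n^{-1}\lambda^{-1/4}J^\xi\to0$. Their Proposition 1 asserts that
$$\mathrm E(\|\hat\beta_C-\beta_0\|_{\widehat C}^2\mid\mathcal Z)=O_p(\lambda+h+n^{-1}\lambda^{-1/4}J^\xi),\tag{4}$$
$$\mathrm E(\|\hat\beta_C-\tilde\beta\|_{\widehat C}^2\mid\mathcal Z)=O_p(n^{-1}\lambda^{-1/4}J^\xi).\tag{5}$$

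In our main result, and throughout, $\lesssim$ hides a constant that does not depend on $n,J,\rho,\lambda$.

**Proposition 1.** *Under C1 and C2, whenever $R\le1$,*
$$\mathrm E\|\hat\beta_C-\beta_0\|_{\widehat C}^2\lesssim R\qquad\text{and}\qquad\mathrm E\|\hat\beta_C-\tilde\beta\|_{\widehat C}^2\lesssim R .$$

By Markov's inequality, the first bound gives (4), even with $J^\xi$ replaced by $1$ and with no condition relating the datasets. The second gives (5) whenever $\lambda+h=O(n^{-1}\lambda^{-1/4}J^\xi)$.

The same lemmas cover the variants, and the risks for $\beta_0$ considered in YZ's Propositions 2 and 3.

**Proposition 2.** *Assume C1, C2, $R\to0$, and $\operatorname{var}\int_0^1X_i>0$ in every dataset.*

*(i) If all $\tau_k>0$ and $h=O(\lambda)$, then $\mathrm E(\|\hat\beta_T-\beta_0\|_{\widehat C}^2\mid\mathcal Z)=O_p(R)$.*

*(ii) If the target response has a finite fourth moment, then $\mathrm E(\|\hat\beta_{PC}-\beta_0\|_{\widehat C}^2\mid\mathcal Z)=O_p(R+n^{-2}\lambda^{-1}\zeta^2)$.*

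*(iii) Let a star mark an independent target sample of size $n$. If the largest eigenvalue of $G_0^{-1}\Omega_*$ is $O_p(1)$, then for $\hat\beta=\hat\beta_C,\hat\beta_T,\hat\beta_{PC}$, under the respective conditions, the same rates hold for*
$$\mathrm E\Big(n^{-1}\sum_i\{\langle\beta_0,X_i^*\rangle-\langle\hat\beta,\widehat X_i^*\rangle\}^2\Bigm|\mathcal Z,Z^*\Big).$$

YZ's proofs use a stronger form of the hypothesis in (iii), with $\Omega_0$ in place of $G_0$. The next result shows that their statements cannot be proved exactly as printed.

**Proposition 3.** *Each of the following can occur under the conditions listed by YZ.*

*(a) C2 holds and (5) fails, both for $\hat\beta_C$ and for $\hat\beta_T$.*

*(b) C2 fails and (4) fails.*

*(c) C2 holds and $\|\hat\beta_T-\beta_0\|_{\widehat C}$ does not tend to zero in probability.*

*(d) C2 holds and the prediction risk of $\hat\beta_C$ does not have the rate in (4).*

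## 5 Conclusion and discussion

The CVS estimator retains the target-only rate however different the sources are. Covariance similarity may affect constants, but this rate does not require it. Neither our bound nor that of YZ shows that transfer improves the rate.

We have not treated the optional heteroskedasticity-consistent weights in YZ's Appendix A.2, and we do not claim the oracle comparisons in their Propositions 2 and 3.

## Appendix A. Technical details

### A.1 Lemmas

Lemma 1 is the standard bias–variance bound for ridge regression. Applying it twice gives Lemma 2, whose rates are due to Li and Hsing (2007).

**Lemma 1.** *Let $B$ be any matrix with $M$ columns, let $G=B^\top B+\lambda W$ be invertible, and put $H=G^{-1/2}B^\top$. Then $\|H\|\le1$ and $\|H\|_F^2\le1+(\|B\|^2/\lambda)^{1/4}$. If $y=Bc+u+e$, then*
$$\|G^{-1}B^\top y-c\|_G\le\lambda^{1/2}\|c\|_W+\|u\|+\|He\|.$$

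**Lemma 2.** *Under the conditions of Proposition 1, every dataset satisfies*
$$\mathrm E\|\widehat X_i-X_i\|^2\lesssim h,\qquad\mathrm E\|H\|_F^2\lesssim\lambda^{-1/4},\qquad\mathrm E\big(\|He\|^2+\|\hat c-c\|_G^2+\|r-e\|^2\big)\lesssim R .$$

For any $s\in(0,\infty)^{K+1}$, define
$$Q_k(s)=s_k^{-2}(L_kL_k^\top)^{-1},\qquad Q(s)=\sum_kQ_k(s),\qquad F_k(s)=G_0^{1/2}Q(s)^{-1}Q_k(s)L_k .$$
The next lemma is deterministic. Its first part is the usual Gauss–Markov comparison.

**Lemma 3.** *Let $s,\bar s\in(0,\infty)^{K+1}$.*

*(i) $\|F_k(s)\|\le s_0/s_k$ and $\|F_k(s)\|_F\le(s_0/s_k)\|H_0\|_F$.*

*(ii) If $v_k\in\mathbb R^n$ satisfy $\sum_k\|v_k\|^2/s_k^2\le\gamma^2$, then*
$$\Big\|\sum_kF_k(s)v_k\Big\|\le\Big\|\sum_kF_k(\bar s)v_k\Big\|+3\gamma\bar s_0\max_k\Big|\frac{s_k}{\bar s_k}-1\Big| .$$

### A.2 Proof of the main result

**Proof of Lemma 1.** Since $HH^\top+\lambda G^{-1/2}WG^{-1/2}=I$, both $H$ and $G^{-1/2}(\lambda W)^{1/2}$ are contractions. The last claim therefore follows from
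$$G^{1/2}(G^{-1}B^\top y-c)=-\lambda G^{-1/2}Wc+Hu+He .$$
With $\theta=\|B\|^2$, we have $G\preceq\theta I+\lambda W$. Hence
$$\|H\|_F^2=M-\lambda\operatorname{tr}(G^{-1}W)\le\sum_m\frac\theta{\theta+\lambda w_m}\le1+\int_0^\infty\frac{2\theta\,dx}{\theta+\lambda(2\pi x)^4}\le1+(\theta/\lambda)^{1/4}.\qquad\square$$

**Proof of Lemma 2.** Let $b$ contain the first $M$ Fourier coefficients of $X_i$. Then $\|b\|_W\le\|X_i''\|$, and Cauchy–Schwarz gives
$$\|X_i-\phi^\top b\|_\infty^2\le2\|X_i''\|^2\sum_{m>M}w_m^{-1}\lesssim J^{-3}\|X_i''\|^2.\tag{6}$$
Apply Lemma 1 with design $J^{-1/2}\Phi$, response $J^{-1/2}Z_i$, coefficient $b$ and penalty $\rho$. By (3) and (6),
$$\mathrm E\|\widehat X_i-X_i\|^2\lesssim\rho+J^{-3}+J^{-1}\rho^{-1/4}\lesssim h .$$

In the regression step, $\mathrm E\|B\|^2\le\mathrm E\|\widehat X_i\|^2\lesssim1$. Lemma 1 and Jensen's inequality give $\mathrm E\|H\|_F^2\lesssim\lambda^{-1/4}$, so $\mathrm E\|He\|^2=n^{-1}\sigma^2\mathrm E\|H\|_F^2\lesssim R$.

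Finally, $y=Bc+u+e$ with $u_i=n^{-1/2}\langle X_i-\widehat X_i,\beta\rangle$. Here $\mathrm E\|u\|^2\lesssim h$ and $\|c\|_W\le\|\beta''\|$. Lemma 1 now bounds $\hat c-c$, and $r-e=u-B(\hat c-c)$. $\square$

**Proof of Lemma 3.** (i) We have $Q^{-1}Q_kQ^{-1}\preceq Q^{-1}\preceq Q_0^{-1}$. Multiplying on both sides by $G_0^{1/2}$ gives $s_k^2F_kF_k^\top\preceq s_0^2H_0H_0^\top$. Take norms and traces.

(ii) Put $|a|_k^2=a^\top(L_kL_k^\top)^{-1}a$. Then $|L_kv|_k\le\|v\|$, because $L_k^\top(L_kL_k^\top)^{-1}L_k$ is an orthogonal projection. Also $\|a\|_{G_0}\le|a|_0$, because $\|H_0\|\le1$. The weighted average $\mu_s(a)=Q(s)^{-1}\sum_kQ_k(s)a_k$ satisfies the Pythagorean identity
$$\sum_k\frac{|\mu_s(a)|_k^2+|a_k-\mu_s(a)|_k^2}{s_k^2}=\sum_k\frac{|a_k|_k^2}{s_k^2}.\tag{7}$$

Take $a_k=L_kv_k$, $\mu=\mu_s(a)$ and $\alpha=\max_k|s_k/\bar s_k-1|$. The quantity to be bounded is $\|\mu\|_{G_0}$. If $\alpha\ge1/2$, then (7) gives $|\mu|_0\le\gamma s_0\le\gamma\bar s_0(1+\alpha)\le3\gamma\bar s_0\alpha$.

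If $\alpha<1/2$, then $|s_k/\bar s_k-\bar s_k/s_k|\le3\alpha$. Since $\sum_kQ_k(s)(a_k-\mu)=0$,
$$\mu_{\bar s}(a)-\mu=\mu_{\bar s}(a'),\qquad a_k'=(1-\bar s_k^2/s_k^2)(a_k-\mu).$$
Using (7) first for $(\bar s,a')$ and then for $(s,a)$,
$$\frac{|\mu_{\bar s}(a)-\mu|_0^2}{\bar s_0^2}\le\sum_k\Big(\frac{s_k}{\bar s_k}-\frac{\bar s_k}{s_k}\Big)^2\frac{|a_k-\mu|_k^2}{s_k^2}\le9\alpha^2\gamma^2.\qquad\square$$

**Proof of Proposition 1.** By (1) and (2),
$$G_0^{1/2}(\hat c_C-\hat c_0)=\sum_kF_k(s)r_k-H_0r_0 .$$
We compare $s_k=\|r_k\|$ with $\bar s_k=\max(\|e_k\|,\sigma_k/2)$. Their difference satisfies
$$|s_k-\bar s_k|\le\eta_k:=\|r_k-e_k\|+\sigma_k\mathbf 1\{\|e_k\|<\sigma_k/2\}.$$
Choose a constant $A$ with $\mathrm E\min(\varepsilon_i^2,A)\ge\sigma_k^2/2$. Chebyshev's inequality for the average of these bounded variables gives $\Pr(\|e_k\|<\sigma_k/2)\lesssim1/n$. Thus $\mathrm E\eta_k^2\lesssim R$ by Lemma 2.

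Apply Lemma 3(ii) with $\gamma^2=K+1$, and then replace $r_k$ by $e_k$ using Lemma 3(i):
$$\|\hat c_C-\hat c_0\|_{G_0}\lesssim\|H_0e_0\|+\sum_k\Big(\frac{\bar s_0}{\bar s_k}\eta_k+\|F_k(\bar s)e_k\|\Big).\tag{8}$$

Condition on $\mathcal Z$ and on the unordered entries of every $e_k$. This fixes $F_k(\bar s)$ and leaves $e_k$ uniformly permuted. The conditional mean of $e_ke_k^\top$ is therefore a combination of $I$ and $\mathbf 1\mathbf 1^\top$, with trace $\|e_k\|^2$ and eigenvalue $(\mathbf 1^\top e_k)^2/n$ along $\mathbf 1$. Its norm is at most
$$\nu_k=\frac{(\mathbf 1^\top e_k)^2}n+\frac{\|e_k\|^2}{n-1},\qquad\text{where}\quad\mathrm E(\nu_k\mid\mathcal Z)\le\frac{3\sigma_k^2}n .$$
By (8), Lemma 2 and Lemma 3(i),
$$\mathrm E\|\hat c_C-\hat c_0\|_{G_0}^2\lesssim R+\sum_k\mathrm E\Big[\frac{\bar s_0^2}{\bar s_k^2}\big(\eta_k^2+\|H_0\|_F^2\nu_k\big)\Big].$$
The expression in parentheses has mean $\lesssim R$. For $k=0$, the ratio in front of it equals $1$. For $k\ge1$, the ratio is at most $4\bar s_0^2/\sigma_k^2$, which has bounded mean and, being a function of $e_0$, is independent of that expression. Together with Lemma 2, this proves $\mathrm E\|\hat c_C-c_0\|_{G_0}^2\lesssim R$.

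Given $\mathcal Z$, the oracle $\tilde c$ has the same mean as $\hat c_0$. Its covariance is $(\sum_kV_k^{-1})^{-1}\preceq V_0$, where $V_k$ are the true conditional covariances. Its risk is thus at most that of $\hat c_0$, and the triangle inequality gives the second bound. $\square$

**Remark.** If the regression errors are only independent, with common variance and bounded fourth moments, take $\bar s_k=\sigma_k$ instead. Then $\mathrm E(\|e_k\|-\sigma_k)^2\lesssim1/n$, and the permutation step is unnecessary.

### A.3 Proofs of the supplementary results

Let $\iota_m$ be the $m$th coordinate vector. The letter $\kappa$ denotes a $\mathcal Z$-measurable $O_p(1)$ variable that may change from line to line.

**Proof of Proposition 2.** We first show that $\|G^{-1}\|\le\kappa/\lambda$. Write $a=a_1\iota_1+a'$ with $a'\perp\iota_1$. Then $\|a'\|^2\le\|a\|_G^2/\lambda$ and $|a_1|\,\|B\iota_1\|\le\|a\|_G+\|B\|\|a'\|$. The claim follows because $\|B\iota_1\|^2\to\operatorname{var}\int X_i>0$ in probability, by Lemma 2.

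(i) Let $g_i=Z_i-\Phi x_i$. By (3), (6) and Lemma 2, $\mathrm E\|g_i-\epsilon_i\|^2\lesssim Jh$. Hence $\hat\tau^2\to\tau^2$ in probability, and $\mathrm E(g_{i1}+g_{iJ})^2\lesssim Jh$. The identities $\Phi^\top g_i=J\rho Wx_i$ and $\Phi^\top D\Phi=MI$ give
$$J^{-1}\Phi^\top DZ_i-x_i=\rho Wx_i-J^{-1}x_i-(2J)^{-1}(g_{i1}+g_{iJ})\phi(0).$$
Now use $|\phi(0)^\top a|\lesssim\|a\|+\|Wa\|$, the bounds $\rho,J^{-1}\le h=O(\lambda)$, and the normal equation $\lambda W\hat c=B^\top r$. For $\Delta=(T-B)\hat c$ they yield
$$\|\Delta\|^2\le\kappa\big(J^{-1}\|\hat c\|^2+\|B^\top r\|^2\big).$$
Both terms have conditional mean $O_p(R)$. For the first, use Lemma 2 and $\|G^{-1}\|\le\kappa/\lambda$. For the second, write $B^\top r=B^\top(r-e)+B^\top e$.

Moreover, $s^2-\|r\|^2$ lies between two positive constant multiples of $\hat\tau^2J^{-1}\|\hat c\|^2$. Thus $\|r-\Delta\|\le\kappa s$, and $(s-\|r\|)^2$ has conditional mean $O_p(R)$. Apply Lemma 3 with $v_k=r_k-\Delta_k$ and $\gamma=\kappa$. This gives (8) for $\hat\beta_T$, up to a factor $\kappa$, with $\eta_k$ increased by $\|\Delta_k\|+s_k-\|r_k\|$. Take expectations as before, now given $\mathcal Z$.

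(ii) The optimality condition is $\Lambda^{-1}(\hat\delta-\delta^\zeta)=(\zeta/2)(z_k)_k$ with $\|z_k\|\le1$. Therefore $\hat c_{PC}-\hat c_0=-(\zeta/2)V_0\sum_kz_k$, and
$$\|\hat c_{PC}-\hat c_0\|_{G_0}\le\frac{K\zeta s_0^2}{2n}\|H_0H_0^\top G_0^{-1/2}\|\le\frac{\kappa\zeta s_0^2}{n\sqrt\lambda}.$$
Since $s_0\le\|y_0\|$ has bounded fourth moment, Lemma 2 finishes the proof.

(iii) If $\hat\beta=\phi^\top a$, the prediction loss is at most
$$2\|\beta_0\|^2n^{-1}\sum_i\|X_i^*-\widehat X_i^*\|^2+2\|a-c_0\|_{\Omega_*}^2 .$$
The first term has mean $\lesssim h$. The hypothesis bounds the second by $O_p(1)\|a-c_0\|_{G_0}^2$, and all three rates were proved in this norm. $\square$

**Proof of Proposition 3.** A loss whose conditional mean is $O_p(a_n)$ is itself $O_p(a_n)$, so lower bounds in probability suffice. Take $K=1$, $J$ even, and standard normal errors unless stated otherwise. Let $X^g$ have independent $N(0,\theta_m)$ Fourier coefficients, where $\theta_m=(1+\lfloor m/2\rfloor)^{-8}$. For this design, put $\Sigma=\mathrm EZ_iZ_i^\top$ and $\bar\Omega=P\Sigma P^\top$.

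For odd $m$ with $3\le m\le M$, the sine vector $v=\Phi\iota_m$ vanishes at both endpoints. Hence $Dv=v$ and $\Phi^\top v=M\iota_m$. Because $X^g$ is stationary on the circle, $v$ is also an eigenvector of $\Sigma$. With $q_m=M/J+\rho w_m$, it follows that
$$Pv=\frac M{Jq_m}\iota_m,\qquad T\iota_m=q_mB\iota_m,\qquad\bar\Omega\iota_m=\omega_m\iota_m.\tag{9}$$
Here $\omega_m=\mathrm E\langle\widehat X_i,\phi_m\rangle^2\to\theta_m$ as $h\to0$. With $d_k=\hat c_k-m_k$, formula (1) reads
$$\hat c_0+A_1(d_1-d_0),\qquad A_1=(I+V_1V_0^{-1})^{-1}.\tag{10}$$

(a) Let $\beta_0=\beta_1=\phi_3$ and $\lambda=\rho=1/J$. Use $X^g$ for the target. For the source, multiply both $X^g$ and the measurement errors by $\sqrt2$. Fix $J$ and let $n\to\infty$. By the law of large numbers and (9), $\Omega_k\to2^k\bar\Omega$ and, for some $b>0$,
$$\hat c_k\to bz_k\iota_3,\qquad d_k\to bz_k(1-qz_k)\iota_3,\qquad z_k=\frac{2^k\omega_3}{2^k\omega_3+\lambda w_3}.$$
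Here $q=1$ for $\hat\beta_C$ and $q=q_3$ for $\hat\beta_T$. For large $J$ we have $1/(2q)<z_0<z_1$, so $d_0$ and $d_1$ have different limits.

The matrix $A_1$ has an invertible limit. Meanwhile, $\tilde c-\hat c_0$ is conditionally centered with covariance $O_p(1/n)$. By (10), the loss in (5) tends to a constant $\ell_J>0$. Letting $n=n_J$ grow fast enough meets YZ's conditions with $\xi=0$ and contradicts (5).

(b) Give both datasets the design $X^g$ and the slope $\sum_{m\ge1}m^{-1}\phi_m\in L^2$. For odd $m\ge3$, set $\lambda=\theta_m/w_m$ and $\rho=1/J$. As $n\to\infty$, the correction in (10) vanishes and $\Omega_1^{-1}\Omega_0\to I$.

If next $J\to\infty$, then (9) shows that the $m$th coordinate of $\hat c_0$ tends to $1/(2m)$. This coordinate contributes $\theta_m/(4m^2)=\lambda w_m/(4m^2)$ to the loss. Let $m\to\infty$, choosing $J$ and then $n$ so large that these limits apply and $R\le2\lambda$. Since $w_m/m^2\to\infty$, (4) fails with $\xi=0$.

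(c) Give both datasets the design $X^g$ and slope zero. Take $n=J^4$, $\rho=J^{-2}$ and $\lambda=J^{-19/2}$. Then $\bar\Omega\succeq PP^\top$ has smallest eigenvalue $\gtrsim J^{-5}$, whereas $\|\lambda W\|\lesssim J^{-11/2}$. Also
$$\mathrm E\|\bar\Omega^{-1/2}\Omega_k\bar\Omega^{-1/2}-I\|_F^2=M(M+1)/n\le J^{-2}.$$
So each of $\Omega_k$, $G_k$ and $(L_kL_k^\top)^{-1}$ has the form $\bar\Omega^{1/2}(I+o_p(1))\bar\Omega^{1/2}$, and YZ's conditions hold with $\xi=0$.

We have $d_0=Ne_0$, where $N=L_0(I-T_0L_0)$. For $v=B_0\Omega_0^{-1}G_0\iota_M$, (9) gives $Nv=\iota_M-q_MG_0^{-1}\Omega_0\iota_M$, while $\|v\|=(1+o_p(1))\|\iota_M\|_{\bar\Omega}$. Since $q_M\sim\pi^4\sqrt n$, we get $\|\bar\Omega^{1/2}N\|\ge\sqrt n$ with probability tending to one. As $e_0$ is normal with covariance $I/n$, the event $\|d_0\|_{\bar\Omega}\ge1$ has probability bounded away from zero.

The vector $d_1$ is symmetric and independent of $d_0$, and the datasets are exchangeable. Hence the event $\{\|d_1-d_0\|_{\bar\Omega}\ge1,\ s_1\le s_0\}$ also has probability bounded away from zero. On it, $A_1^{-1}$ has operator norm at most $2+o_p(1)$ relative to $\|\cdot\|_{\bar\Omega}$. The correction in (10) therefore does not tend to zero, although $\|\hat c_0\|_{\Omega_0}$ does by Lemma 2.

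(d) Give the source the design $X^g$ and slope zero. A target curve has type $m\ge1$ with probability $2^{-m}$, and then equals $\pm2^{m/5}\phi_m$ with a fair sign. Let $\beta_0=\sum_m\chi_mm^{-4}\phi_m$, where $\chi_m=\pm1$. Along $n=2^m$, take $J\asymp n^{9/10}$ and $\lambda=\rho=n^{-7/10}$, so that $R\asymp n^{-7/10}$. The moment conditions hold.

By Cauchy–Schwarz, the vector $\mathbf X$ of grid values of a target curve satisfies
$$\mathbf X\mathbf X^\top\preceq\Big(\sum_l\langle X,\phi_l\rangle^2/\theta_l\Big)\Sigma,$$
and the factor has finite mean. When $J/n\to0$, the sample second-moment matrix of $n$ standard normal vectors in $\mathbb R^J$ is $I+o_p(1)$ in operator norm (Davidson and Szarek, 2001, Theorem II.13). Hence $\Omega_0\preceq\kappa\bar\Omega$ and $\bar\Omega\preceq\kappa\Omega_1$, so $\xi=0$ is admissible.

With probability bounded away from zero, type $m$ occurs in the test sample but not in the training sample. On this event the predictions do not depend on $\chi_m$. For one of its two values, the loss is then at least $n^{-3/5}m^{-8}\gg R$. Choose the $\chi_m$ as independent fair signs. The reverse Fatou lemma yields a fixed sign sequence for which this lower bound holds, with probability bounded away from zero, for infinitely many $m$. $\square$

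**Remark.** YZ also write their eigenvalue condition as $\|\Omega_k^{-1}\Omega_0\|=O_p(J^\xi)$, which is stronger. Examples (a) and (b) satisfy this form with $\xi=0$. Example (c) satisfies it with $\xi=3/2$, since $\bar\Omega$ has condition number $\lesssim J^5$; there $n^{-1}\lambda^{-1/4}J^\xi=J^{-1/8}\to0$. For (d) we have verified only the eigenvalue form, which is the one their proofs use.
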